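# Solving Approximate Linear Programs with the Optimal Number of Constraint-Violation Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programs (ALPs) for Markov decision processes with continuous states and actions have a continuum of constraints. The proximal stochastic mirror descent (PSMD) method of Lin, Nadarajah, and Soheili reaches duality gap $\alpha$ with probability $1-\delta$ in $\mathcal O(\alpha^{-2}\log(1/\alpha)\log(1/\delta))$ iterations, each of which samples a constraint violation density. Under the same assumptions, we reach this gap in $\mathcal O(\alpha^{-2d/(d+2)})$ iterations with one such sample each, where $d$ is the state dimension. This bound does not depend on $\delta$, the action dimension, or the number $B$ of basis functions, and the order of the simulation effort does not increase. Our full bound is $\mathcal O(B\log(1+\kappa/B))$, with $\kappa$ of order $\alpha^{-2d/(d+2)}$. We prove a lower bound that matches it up to an absolute constant for every $B$ and $d$, even for randomized algorithms that can compute most violated constraints exactly.

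## 1. Introduction

Markov decision processes (MDPs) in operations are rarely small enough to solve exactly. Approximate linear programming replaces the value function by a weighted sum of $B$ basis functions and selects the weights with a linear program (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). A feasible solution supplies a policy and a lower bound on the optimal cost. The obstacle is that every state-action pair contributes a constraint, and locating a badly violated one is a non-convex problem.

Lin, Nadarajah, and Soheili (2020; henceforth LNS) replace this search by sampling. Each iteration of their PSMD method draws a state-action pair from a Gibbs density that favors violated constraints. We call this a *violation draw*. Their main theorem states that $\mathcal O(\alpha^{-2}\log(1/\alpha)\log(1/\delta))$ iterations give a duality gap of at most $\alpha$ with probability $1-\delta$. The densities are generally not log-concave, so violation draws are where the non-convexity of the problem is paid for. We determine how many are needed.

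Our method, Gaussian centroid cutting (GCC), maintains a truncated Gaussian distribution over the weights and makes each draw near its centroid. It needs
$$\mathcal O\big(B\log(1+\kappa/B)\big)\ \text{ draws},\qquad \kappa=(RG/\alpha)^{2d/(d+2)},$$
where $R$ and $G$ measure the scale of the weights and the basis functions. This number is always $\mathcal O(\kappa)$. The exponent 2 thus becomes $2/3$ for one state variable and $6/5$ for three, and it is below 2 in every dimension. GCC returns the same kind of primal-dual pair as PSMD, along with a lower bound on the optimal policy cost. We also show that no algorithm based on violation draws, exact separation, and cost evaluations improves on this count by more than an absolute constant.

We discuss related work in §2 and set up the model in §3. In §4 we analyze a single violation draw. GCC and the two complexity bounds appear in §5, implementation in §6, and conclusions in §7. All proofs are in the Electronic Companion.

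## 2. Literature review and novelty

The closest work is LNS, whose saddle-point formulation and use of violation densities we adopt. Their analysis builds on stochastic mirror descent (Nemirovski et al. 2009). Wei et al. (2018a,b) develop related sampling methods for semi-infinite programs, also with rates of order $\alpha^{-2}$. Mini-batch mirror-prox (Juditsky et al. 2011) can save iterations, but its bound on the total number of samples remains of order $\alpha^{-2}$. The faster rates of Yao et al. (2023) require concavity in the constraint index, which ALPs generally lack.

Cutting-plane methods need $\mathcal O(B\log(1/\alpha))$ separation calls (Levin 1965, Bertsimas and Vempala 2004) and yield dual certificates (Nemirovski et al. 2010). Recent work refines their dependence on dimension (Gladin 2026, arXiv:2612.37288). For general Lipschitz convex objectives, however, order $\alpha^{-2}$ calls are necessary once $B\ge\alpha^{-2}$ (Nemirovski and Yudin 1983). Large $B$ arises naturally with random basis functions (Pakiman et al. 2025). Our bound is never of larger order than $\min\{\alpha^{-2},B\log(1/\alpha)\}$. It is polynomially smaller when $B\ge\alpha^{-a}$ for a fixed $a>2d/(d+2)$.

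The principle that a small set of possible subgradients permits faster rates is not ours. Bullins et al. (2026) bound first-order oracle complexity through fat-shattering dimensions, and their framework may well yield our exponent when exact subgradients are available. The corresponding approximation rate $k^{-1/2-1/d}$ is classical (Ball and Pajor 1990, Makovoz 1996), and Siegel and Xu (2022) show that the orthogonal greedy algorithm attains it for least-squares approximation. To our knowledge, the new elements here are the sharp joint dependence on $B$, $d$, and $\alpha$ for ALPs, its attainment with only violation draws and simulated transitions, and a lower bound that covers violation draws at every temperature.

We borrow several techniques. Centroids of log-concave distributions over weights appear in Bayes point classification (Herbrich et al. 2001, Gilad-Bachrach et al. 2004). Balancing the cost of shifting a Gaussian against a small-ball probability follows Kuelbs and Li (1993) and van der Vaart and van Zanten (2008). Our hard instances adapt the coordinatewise bisection construction of Nemirovski and Yudin (1983) and Braun et al. (2017). Their arguments concern local oracles. A violation draw depends on all constraints at once, so we add a rejection-sampling argument to limit what it reveals.

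## 3. Background material

We describe the model in §3.1 and the PSMD guarantee in §3.2. All norms are Euclidean.

### 3.1. MDP model and ALP

The state space $\mathcal S\subset\mathbb R^d$ and the action space $\mathcal A$ are compact, convex, and full-dimensional. Write $x=(s,a)\in\mathcal X:=\mathcal S\times\mathcal A\subset\mathbb R^n$, and let $Q_{\mathcal S}$ and $Q_{\mathcal X}$ denote diameters. The MDP has cost $c(x)$, transition law $p(\cdot|x)$, and discount factor $\gamma\in(0,1)$. Given basis functions $\phi:\mathcal S\to\mathbb R^B$ and a density $q$ on $\mathcal S$, the ALP is
$$F:=\max_{\tau,\theta}\ \tau+\langle\theta,\mathbb E_q\phi\rangle\quad\text{s.t.}\quad(1-\gamma)\tau+\big\langle\theta,\phi(s)-\gamma\mathbb E_p[\phi(s')|x]\big\rangle\le c(x)\quad\forall x\in\mathcal X .$$
Its value is a lower bound on the optimal policy cost from the initial distribution $q$. As in LNS, $\mathbb E_q\phi$ is known, and we are given a compact convex set $\Theta$ containing an optimal $\theta$. The following condition is implied by their Assumptions 1 and 2.

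**Assumption 1.** *The maps $c$ and $x\mapsto\mathbb E_p[\phi(s')|x]$ are Lipschitz on $\mathcal X$, and $\phi$ is $L_\phi$-Lipschitz on $\mathcal S$.*

### 3.2. Saddle-point formulation and the PSMD guarantee

Define
$$f(\theta,x):=\frac{c(x)}{1-\gamma}+\langle\theta,g(x)\rangle,\qquad g(x):=\frac{\gamma\mathbb E_p[\phi(s')|x]+(1-\gamma)\mathbb E_q\phi-\phi(s)}{1-\gamma}. \tag{1}$$
Let $L$ be a Lipschitz constant of $f(\theta,\cdot)$ valid for all $\theta\in\Theta$. Let $\mathcal Y$ be the set of positive continuous densities on $\mathcal X$, and put
$$\mathcal D(\theta):=\min_{x\in\mathcal X}f(\theta,x)=\inf_{y\in\mathcal Y}\mathbb E_y f(\theta,x),\qquad \mathcal P(y):=\max_{\theta\in\Theta}\mathbb E_yf(\theta,x).$$
A pair $(\tau,\theta)$ is ALP-feasible exactly when its objective value is at most $\mathcal D(\theta)$. Hence $F=\max_\Theta\mathcal D$ and $\mathcal D(\theta)\le F\le\mathcal P(y)$.

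A *scenario* is a jointly measurable random map $x\mapsto\check s(x)\in\mathcal S$ with $\check s(x)\sim p(\cdot|x)$ for each $x$. One realization of demand in an inventory model is an example. Scenarios need not be continuous in $x$. Each PSMD iteration uses one scenario and one violation draw. Theorem 1 of LNS states that $\mathcal P(\bar y)-\mathcal D(\bar\theta)\le\alpha$ with probability $1-\delta$ after
$$\mathcal O\big(\alpha^{-2}\log(1/\alpha)\log(1/\delta)\big) \tag{2}$$
iterations. We express our bounds through
$$R:=\max_{\theta\in\Theta}\|\theta\|,\qquad G:=\frac{L_\phi Q_{\mathcal S}}{1-\gamma},\qquad\rho:=\frac{RG}{\alpha},\qquad\kappa:=\rho^{2d/(d+2)},$$
and assume throughout that $0<\alpha\le RG$ and $\delta\in(0,1)$.

## 4. Sampled saddle-point problem

We generate $N$ independent scenarios once and reuse them in all iterations. Let $\hat g$ and $\hat f$ be defined by (1) with $\mathbb E_p[\phi(s')|x]$ replaced by $N^{-1}\sum_{j=1}^N\phi(\check s_j(x))$. Both $g(x)$ and $\hat g(x)$ belong to
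$$\mathcal G:=(1-\gamma)^{-1}\operatorname{conv}\{\phi(s')-\phi(s):s,s'\in\mathcal S\},$$
whose elements have norm at most $G$. This set does not involve the actions, which is why our exponent depends on $d$ rather than $n$.

Given an iteration budget $T$, set
$$\epsilon:=\frac\alpha{14},\quad\Lambda:=\max\Big\{16,\ \log\frac{2T}\delta+n\log\Big(1+\frac{LQ_{\mathcal X}}\epsilon\Big)\Big\},\quad\beta:=\frac\Lambda\epsilon,\quad N:=\Big\lceil\frac{\Lambda R^2G^2}{\epsilon^2}\Big\rceil. \tag{3}$$
The quantity $\mathrm{err}(x):=R\|\hat g(x)-g(x)\|$ bounds $|\hat f(\theta,x)-f(\theta,x)|$ for all $\theta\in\Theta$. Because scenarios may be discontinuous, it need not be small at every $x$. Proposition 1 shows that it is small at the points we draw, and that these points index nearly most violated constraints.

**Proposition 1.** *For $t=1,\dots,T$, let $\theta_t\in\Theta$ depend arbitrarily on the scenarios and the past, and draw $x_t$ from the density proportional to $\exp(-\beta\hat f(\theta_t,\cdot))$. With probability at least $1-\delta$,*
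$$f(\theta_t,x_t)-\mathcal D(\theta_t)+\mathrm{err}(x_t)\le5\epsilon\qquad\text{for all }t\le T. \tag{4}$$

## 5. GCC algorithm and guarantees

We present GCC and its complexity in §5.1 and the matching lower bound in §5.2.

### 5.1. Algorithm

Set
$$H:=(114RG/\epsilon)^{2d/(d+2)},\quad T:=\lceil24B\log(1+H/B)\rceil,\quad\sigma^2:=5R^2/T,\quad r:=\epsilon/(4G). \tag{5}$$
Let $\mathcal N_z$ be the Gaussian measure on $\mathbb R^B$ with mean $z$ and covariance $\sigma^2I$. Let $m(z,K)$ be its mean conditional on a polyhedron $K$.

---

**Algorithm 1 (GCC)**

Generate $N$ scenarios. Set $z=0$ and $K=\mathbb R^B$. For $t=1,2,\dots$:

1. *Primal update.* Find $\hat m$ with $\|\hat m-m(z,K)\|\le r$. Let $\theta$ be the projection of $\hat m$ onto $\Theta$, and let $u=\hat m-\theta$. If $\|u\|>3r$, perform the *shift* $z\leftarrow z-u$ and repeat this step. Otherwise set $\theta_t=\theta$.
2. *Violation draw.* Draw $x_t$ from the density proportional to $\exp(-\beta\hat f(\theta_t,\cdot))$, and set $g_t=\hat g(x_t)$.
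3. *Stopping test.* Compute $V_t=\max_{i\le t}\hat f(\theta_i,x_i)$ and $U_t=\max_{\theta\in\Theta}\min_{i\le t}\hat f(\theta,x_i)$. Stop if $U_t-V_t\le2\epsilon$.
4. *Cut.* Set $K\leftarrow K\cap\{\theta:\langle g_t,\theta-\theta_t\rangle\ge\epsilon\}$.

*Output.* Let $\bar\theta$ be an iterate attaining $V_t$, and let $l=V_t-5\epsilon$. Choose a probability vector $\mu$ with $\max_{\theta\in\Theta}\sum_i\mu_i\hat f(\theta,x_i)=U_t$. Let $\bar y=\sum_i\mu_iy_i$, where $y_i$ is the density on $\mathcal X$ proportional to $\exp(-\beta L\|x-x_i\|)$. Return $(\bar\theta,\bar y,l)$.

---

The vector $\mu$ exists by the minimax theorem. Within an iteration, only Step 2 accesses the MDP.

Each cut removes a fixed fraction of the remaining Gaussian mass, and shifts bring the centroid back toward $\Theta$. As long as the stopping test fails, $K$ contains an intersection of slabs centered at a point of $\Theta$. Comparing the mass of this set with the mass that remains gives the following inequality, which holds for any outcome of the draws.

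**Proposition 2.** *At any moment when GCC has made $t\ge0$ cuts,*
$$\frac{4t}5+\frac1{3\sigma^2}\sum_{\text{shifts so far}}\|u\|^2\ \le\ \frac{R^2}{\sigma^2}+\log\det\Big(I+\frac{4\sigma^2}{\epsilon^2}\sum_{i\le t}g_ig_i^\top\Big). \tag{6}$$

Bounding the log-determinant by a trace recovers the rate $\alpha^{-2}$. Lipschitz basis functions allow a better estimate because $\mathcal G$ is close to low-dimensional subspaces. This gives our main result.

**Theorem 1.** *Under Assumption 1, GCC always stops within*
$$T=\mathcal O\big(B\log(1+\kappa/B)\big)=\mathcal O\Big(\min\big\{(RG/\alpha)^{2d/(d+2)},\ B\log(1+RG/\alpha)\big\}\Big)$$
*iterations, each with one violation draw. It uses*
$$N=\mathcal O\big(\rho^2\,[\,n\log(2+LQ_{\mathcal X}/\alpha)+\log(2\rho/\delta)\,]\big)$$
*scenarios in total. Its output has $\bar\theta\in\Theta$ and $\bar y\in\mathcal Y$, and with probability at least $1-\delta$,*
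$$l\le\mathcal D(\bar\theta)\le F\le\mathcal P(\bar y)\le l+\alpha. \tag{7}$$
*All hidden constants are absolute.*

When (7) holds, the duality gap is at most $\alpha$, the number $l$ is a lower bound on the optimal policy cost, and $(l-\langle\bar\theta,\mathbb E_q\phi\rangle,\bar\theta)$ is a feasible $\alpha$-optimal ALP solution. Compared with (2), the number of draws has a smaller exponent and no logarithms. The number of scenarios keeps the exponent 2, but the product of logarithms becomes a sum.

Changing only the budget $T$ gives further guarantees.

**Corollary 1.** *Suppose every possible value of $\hat g(x)$ lies within distance $W$ of a fixed subspace of dimension $k\ge0$. There is a budget*
$$T=\mathcal O\big(1+k\log(1+\rho)+(RW/\alpha)^2\big)$$
*such that GCC, with $\sigma$ and (3) computed from this $T$, stops within $T$ iterations and satisfies (7) with probability at least $1-\delta$.*

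We note three cases, holding the scale parameters fixed.

- With $k=0$, $W$ is the stochastic gradient bound used by LNS. GCC therefore matches the order of PSMD even if $G$ greatly overestimates that bound.
- Suppose $\phi$ has bounded derivatives of order $\nu$. Taylor expansions on cells of diameter $h$ give $k=\mathcal O(h^{-d})$ and $W=\mathcal O(h^\nu)$. Taking $h=\alpha^{2/(d+2\nu)}$ yields $\mathcal O(\alpha^{-2d/(d+2\nu)}\log(1/\alpha))$ draws.
- Let $\phi_b(s)=B^{-1/2}\cos(\langle\omega_b,s\rangle+\omega_b^0)$ with $\|\omega_b\|\le\Omega$. A Taylor expansion of degree $j-1$ gives $k\le j^d$ and $W\le2(\Omega Q_{\mathcal S})^j/((1-\gamma)j!)$. Hence $\mathcal O(\log^{d+1}(1/\alpha))$ draws suffice, uniformly in $B$.

### 5.2. Lower bound on the number of draws

Consider an algorithm that knows everything about the problem except $c$. It has unlimited computation and learns about $c$ through three kinds of calls:

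- *Draw.* For any $\beta\ge0$ and $\theta\in\mathbb R^B$, obtain a sample from the density proportional to $\exp(-\beta f(\theta,\cdot))$.
- *Separation.* For any $\theta\in\mathbb R^B$, obtain a minimizer of $f(\theta,\cdot)$, with ties broken adversarially.
- *Evaluation.* For any $x$, obtain $c(x)$.

Our hard instances have $\hat f=f$, so this model includes GCC and row generation. It also includes PSMD: the exponent of each PSMD density is a nonnegative combination of functions $-f(\theta_i,\cdot)$, and $f$ is affine in $\theta$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $d,B\ge1$, $\gamma\in(0,1)$, and $\rho$ with $\kappa=\rho^{2d/(d+2)}\ge2^{20}$. There is a finite family of instances satisfying Assumption 1, differing only in $c$ and having $\hat f=f$, for which the following holds with $\alpha=RG/\rho$. If a randomized algorithm makes at most $T$ calls and, on each instance, returns $\theta$ with $\mathcal D(\theta)\ge F-\alpha$ with probability at least $2/3$, then*
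$$T\ge c_0B\log(1+\kappa/B).$$

The iteration bound of Theorem 1 is therefore optimal, even if only near-optimal weights are required.

## 6. GCC implementation

The violation draws of GCC and PSMD are of the same type. Evaluating the unnormalized GCC density at a point involves $N$ scenarios, while the $t$-th PSMD density involves $t$ scenarios, with $t$ growing to (2). Exact sampling is unnecessary. If each draw is within total variation distance $\delta'/T$ of its conditional target, a coupling shows that the failure probability grows by at most $\delta'$.

The remaining steps are convex computations. Step 3 is a linear program when $\Theta$ is a polytope. The proof of Theorem 1 shows that Step 1 makes $\mathcal O(\rho^2)$ shifts over the whole run and keeps $\|z\|\le4R^2/r$. Each pass estimates the mean of a Gaussian restricted to a polyhedron with at most $T$ facets. This polyhedron contains a ball of radius $\epsilon/G$ around the latest maximizer from Step 3. The distribution is log-concave, so polynomial-time samplers apply (Lovász and Vempala 2007), and the probability that any estimate is inaccurate adds to $\delta$.

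The primal update is nevertheless more expensive than a PSMD projection, and the constants in (5) are conservative. Theorem 1 bounds draws and scenarios. It does not make an individual draw easier, and we report no computational experiments.

## 7. Conclusions

The worst-case number of violation draws needed to solve an ALP with Lipschitz basis functions is of order $B\log(1+\kappa/B)$. For large bases this is $\alpha^{-2d/(d+2)}$, a polynomial improvement on PSMD in every state dimension. The improvement preserves the primal-dual guarantee and requires no higher order of simulation effort. Whether the same count can be achieved with a primal update as cheap as a projection remains open.

# Electronic Companion

## EC.1. Proofs

We use four published facts.

- **(F1)** If a log-concave density on $\mathbb R^B$ has mean $m$ and $g\ne0$, then $\{\theta:\langle g,\theta-m\rangle\ge0\}$ has probability at most $1-1/e$ (Grünbaum's inequality; Lovász and Vempala 2007, Lemma 5.12).
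- **(F2)** Convolutions of log-concave functions are log-concave (Prékopa 1973). In particular, $z\mapsto\mathcal N_z(K)$ is log-concave for convex $K$.
- **(F3)** A centered Gaussian vector $(X_i)$ satisfies $\Pr(|X_i|\le\epsilon\ \forall i)\ge\prod_i\Pr(|X_i|\le\epsilon)$ (Šidák 1967).
- **(F4)** If $X$ is a function of $N$ independent variables, and changing any one of them changes $X$ by at most $b$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2Nb^2/8}$ (McDiarmid 1989).

**Proof of Proposition 1.** All integrals are taken with respect to the uniform probability measure on $\mathcal X$. Let $h=(1+LQ_{\mathcal X}/\epsilon)^{-1}$, so that $e^\Lambda\ge2T/(\delta h^n)$. For $x^0\in\mathcal X$, the set $x^0+h(\mathcal X-x^0)$ lies in $\mathcal X$ by convexity. Therefore
$$\{x\in\mathcal X:L\|x-x^0\|\le\epsilon\}\ \text{ has measure at least }h^n. \tag{EC.1}$$

*Scenarios.* For fixed $x$, $\hat g(x)-g(x)$ is an average of $N$ independent centered vectors, each supported on a set of diameter at most $G$. Thus $\mathbb E\,\mathrm{err}(x)\le RG/\sqrt N$, and changing one scenario changes $\mathrm{err}(x)$ by at most $RG/N$. By (F4), (3), and $\Lambda\ge16$,
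$$\mathbb Ee^{2\beta\,\mathrm{err}(x)}\le\exp\Big(\frac{2\beta RG}{\sqrt N}+\frac{\beta^2R^2G^2}{2N}\Big)\le e^{2\sqrt\Lambda+\Lambda/2}\le e^\Lambda .$$
Let $Y=\int e^{2\beta\,\mathrm{err}}$. Fubini's theorem and Markov's inequality give $Y\le2e^\Lambda/\delta$ with probability at least $1-\delta/2$. Fix scenarios for which this holds. Then $Y/h^n\le e^{2\Lambda}$.

*One draw.* Fix any $\theta\in\Theta$. Put $\Delta=f(\theta,\cdot)-\mathcal D(\theta)\ge0$ and $E=\{\Delta\le\epsilon\}$. The draw has density proportional to $\pi=\exp(-\beta(\hat f(\theta,\cdot)-\mathcal D(\theta)))$, and
$$e^{-\beta(\Delta+\mathrm{err})}\le\pi\le e^{-\beta(\Delta-\mathrm{err})}.$$
Apply (EC.1) at a minimizer of $f(\theta,\cdot)$, followed by Hölder's inequality:
$$h^n\le\int_E1\le\Big(\int_Ee^{-\beta\,\mathrm{err}}\Big)^{2/3}Y^{1/3}.$$
It follows that $\int\pi\ge e^{-\Lambda}h^{3n/2}Y^{-1/2}$. Hence
$$\frac{\int e^{\beta(\Delta+\mathrm{err})}\pi}{\int\pi}\le\frac Y{\int\pi}\le e^\Lambda(Y/h^n)^{3/2}\le e^{4\Lambda}.$$
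By Markov's inequality, the draw has $\Delta+\mathrm{err}>5\epsilon$ with probability at most $e^{-\Lambda}\le\delta/(2T)$. This bound holds for every $\theta\in\Theta$, so it applies to each draw conditionally on the past. A union bound completes the proof. □

The next two lemmas are needed for Proposition 2 and Theorem 1.

**Lemma EC.1.** *Let $C=\{\xi:|\langle g_i,\xi\rangle|\le\epsilon\ \forall i\le t\}$ and $A=I+4\sigma^2\epsilon^{-2}\sum_{i\le t}g_ig_i^\top$. For all $z,\theta^\circ\in\mathbb R^B$,*
$$\frac{\|z-\theta^\circ\|^2}{2\sigma^2}+\log\mathcal N_z(\theta^\circ+C)\ \ge\ -0.052\,t-\tfrac12\log\det A .$$

*Proof.* Since $C=-C$,
$$\mathcal N_z(\theta^\circ+C)=e^{-\|z-\theta^\circ\|^2/(2\sigma^2)}\int_C\cosh\big(\langle\xi,z-\theta^\circ\rangle/\sigma^2\big)\,d\mathcal N_0(\xi).$$
The left side of the claim is therefore at least $\log\mathcal N_0(C)$.

Let $\mathcal N'$ be the centered Gaussian measure with covariance $\sigma^2A^{-1}$. Since $A\succeq I$, we have $d\mathcal N_0/d\mathcal N'\ge(\det A)^{-1/2}$. Since $A\succeq I+4\sigma^2\epsilon^{-2}g_ig_i^\top$, the variance of $\langle g_i,\xi\rangle$ under $\mathcal N'$ is at most $\epsilon^2/4$. Each slab defining $C$ thus has $\mathcal N'$-probability at least $0.95$. By (F3), $\mathcal N'(C)\ge0.95^t\ge e^{-0.052t}$. □

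**Lemma EC.2.** *With the parameters (5), any $g_1,\dots,g_t\in\mathcal G$ with $t\le T$ satisfy $\log\det A\le14B\log(1+H/B)$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_B$ be the eigenvalues of $(TG^2)^{-1}\sum_ig_ig_i^\top$, and let $\Gamma=20(RG/\epsilon)^2$. Then $\sum_j\lambda_j\le1$ and $\log\det A=\sum_j\log(1+\Gamma\lambda_j)$.

*Eigenvalue decay.* Fix an integer $k\ge1$ and let $h=3k^{-1/d}$. There are at most $k$ points of $\mathcal S$ such that every state is within $hQ_{\mathcal S}$ of one of them. If $h\ge1$, one point suffices. Otherwise, a maximal $hQ_{\mathcal S}$-separated set has at most $(1+2/h)^d\le k$ points by comparing volumes.

The images of these points under $\phi$ span a subspace of dimension at most $k$. Each vector $(\phi(s')-\phi(s))/(1-\gamma)$ is within $2hG$ of it, and by convexity so is every element of $\mathcal G$. The variational characterization of eigenvalue sums gives
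$$\sum_{j>k}\lambda_j\le36k^{-2/d}. \tag{EC.2}$$
Let $b=1+2/d\in(1,3]$. For $j\ge2$, take $k=\lfloor j/2\rfloor$. Then $k\ge j/3$ and $j-k\ge j/2$, so $\lambda_j\le648j^{-b}$. This bound also holds for $j=1$.

*Summation.* Since $648\Gamma\le(114RG/\epsilon)^2=H^b$, we have
$$\log(1+\Gamma\lambda_j)\le\log\big(1+(H/j)^b\big)\le3\log(1+H/j).$$
Using $k!\ge(k/e)^k$, for $k\le B$ we obtain
$$\sum_{j\le k}\log(1+\Gamma\lambda_j)\le3k\big(1+\log(1+H/k)\big). \tag{EC.3}$$
If $B\le H$, take $k=B$. The claim follows because $\log(1+H/B)\ge\log2$.

If $B>H$, take $k=\lceil H\rceil\le2H$. The right side of (EC.3) is at most $3(k+H)\le9H$. By (EC.2), the remaining terms sum to at most $36\Gamma H^{-2/d}\le H/18$. Finally, $B\log(1+H/B)\ge H\log2$ and $(9+1/18)/\log2<14$. □

**Proof of Proposition 2.** Let $\theta^\circ\in\Theta$ attain $U_t$, or be any point of $\Theta$ if $t=0$. For $t\ge1$, the $t$-th stopping test failed, so
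$$\langle g_i,\theta^\circ-\theta_i\rangle=\hat f(\theta^\circ,x_i)-\hat f(\theta_i,x_i)\ge U_t-V_t>2\epsilon\qquad\text{for all }i\le t .$$
Hence every $g_i$ is nonzero, and $\theta^\circ+C\subseteq K$, with $C$ as in Lemma EC.1. In particular, $K$ contains a ball of radius $\epsilon/G$, so its centroid is well defined.

Keeping $\theta^\circ$ fixed, we follow the potential
$$\Psi(z,K):=\frac{\|z-\theta^\circ\|^2}{2\sigma^2}+\log\mathcal N_z(K)$$
from the start of the run, when it is at most $R^2/(2\sigma^2)$. Write $m=m(z,K)$.

*Effect of a cut.* Just before the $i$-th cut, $\|m-\theta_i\|\le4r=\epsilon/G$, so $\langle g_i,m-\theta_i\rangle\le\epsilon$. Every retained point $\theta$ therefore satisfies $\langle g_i,\theta-m\rangle\ge0$. By (F1), $\Psi$ decreases by at least $-\log(1-1/e)>0.458$.

*Effect of a shift.* The function $z\mapsto\log\mathcal N_z(K)$ is concave by (F2), and its gradient is $(m-z)/\sigma^2$. Thus
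$$\Psi(z-u,K)-\Psi(z,K)\le\sigma^{-2}\big(\langle u,\theta^\circ-m\rangle+\tfrac12\|u\|^2\big).$$
Let $\theta$ be the projection in Step 1, so that $\langle u,\theta^\circ-\theta\rangle\le0$. Because $\|\hat m-m\|\le r<\|u\|/3$,
$$\langle u,\theta^\circ-m\rangle=\langle u,\theta^\circ-\theta\rangle-\|u\|^2+\langle u,\hat m-m\rangle\le-\tfrac23\|u\|^2.$$
So $\Psi$ decreases by at least $\|u\|^2/(6\sigma^2)$.

By Lemma EC.1, the current value of $\Psi$ is at least $-0.052t-\frac12\log\det A$. Adding the decreases and multiplying by two gives (6). □

**Proof of Theorem 1.**

*Iteration complexity.* For $t\le T$, Lemma EC.2 and (5) give $\log\det A<3T/5$, while $R^2/\sigma^2=T/5$. The right side of (6) is therefore less than $4T/5$. Consequently, a $T$-th cut is never made, and $\sum\|u\|^2\le12R^2$. Each shift has $\|u\|>3r$, so there are at most $4R^2/(3r^2)=\mathcal O(\rho^2)$ shifts, and $\|z\|\le\sum\|u\|\le4R^2/r$. Every primal update thus ends, and GCC stops by iteration $T$.

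We have $H\le1596^2\kappa$, and $\log(1+ab)\le a\log(1+b)$ for $a\ge1$ and $b\ge0$. Also, $\kappa\ge1$ implies $B\log(1+\kappa/B)\ge\log2$. Hence $T=\mathcal O(B\log(1+\kappa/B))$. The remaining bounds on $T$ and $N$ follow from $\kappa\le\rho^2$ and (3).

*Bounding the duality gap.* Suppose (4) holds for all draws made, which has probability at least $1-\delta$. Let $t$ be the final iteration and let $\bar\theta=\theta_{i^*}$. Then
$$V_t\le f(\bar\theta,x_{i^*})+\mathrm{err}(x_{i^*})\le\mathcal D(\bar\theta)+5\epsilon,$$
so $l\le\mathcal D(\bar\theta)$.

Each $y_i$ is positive and continuous, so $\bar y\in\mathcal Y$. With the notation of (EC.1),
$$\mathbb E_{y_i}e^{\beta L\|x-x_i\|}=\Big(\int e^{-\beta L\|x-x_i\|}\Big)^{-1}\le e^\Lambda h^{-n}\le e^{2\Lambda}.$$
Jensen's inequality gives $L\,\mathbb E_{y_i}\|x-x_i\|\le2\epsilon$. Moreover, (4) implies $\mathrm{err}(x_i)\le5\epsilon$. Therefore
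$$\mathcal P(\bar y)\le\max_{\theta\in\Theta}\sum_i\mu_i\hat f(\theta,x_i)+7\epsilon=U_t+7\epsilon\le V_t+9\epsilon=l+\alpha .$$
Together with $\mathcal D(\bar\theta)\le F\le\mathcal P(\bar y)$, this proves (7). □

**Proof of Corollary 1.** Use the notation of Lemma EC.2. For any budget $T$ and any $t\le T$, we have $\lambda_j\le1$ and $\sum_{j>k}\lambda_j\le W^2/G^2$. Thus
$$\log\det A\le\Xi:=k\log(1+\Gamma)+20(RW/\epsilon)^2.$$
The choice $T=1+\lceil2\Xi\rceil$ gives $\log\det A<3T/5$. This is the only property of $T$ used above to prove termination and (7). □

**Proof of Theorem 2.** We hide a matrix of signs in the cost function. We show that near-optimal weights determine this matrix, and that each call can be answered by inspecting at most eight of its entries in expectation.

Put
$$k=\min\{B,\lfloor2^{-20}\kappa\rfloor\},\qquad J=\big\lfloor\tfrac1{20}\log_2(\kappa/k)\big\rfloor,\qquad h=\tfrac14(k4^J)^{-1/d}.$$
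Then $k,J\ge1$. If $k=B$, then $J\ge\frac1{40}\log(1+\kappa/B)$. Otherwise $k\ge2^{-21}\kappa$. In both cases $kJ\ge2^{-21}B\log(1+\kappa/B)$, so it suffices to prove $T\ge kJ/24$.

*Construction.* Let $\mathcal S$ be the unit ball of $\mathbb R^d$, let $\mathcal A=[0,1]$, and let $\Theta$ be the ball of radius $R=2\sqrt k$ about the origin of $\mathbb R^B$. A maximal $2h$-separated subset of $\{\|s\|\le1/2\}$ has at least $(4h)^{-d}=k4^J\ge2Jk2^J$ points. We can therefore place disjoint open balls of radius $h$ in $\{\|s\|\le3/4\}$, one for each label
$$(i,w,j,\eta)\in\{1,\dots,k\}\times\{\pm1\}^J\times\{1,\dots,J\}\times\{\pm1\}.$$
On each ball, let $\psi(s)\in[0,h]$ be the distance to its boundary, and set $\phi(s)=-\eta4^{-j}\psi(s)\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. Set $\phi=0$ elsewhere. Then $L_\phi=1/4$ and $RG=\sqrt k/(1-\gamma)$.

Let $q$ be a continuous density supported in $\{3/4\le\|s\|\le1\}$, and let $p(\cdot|x)=q$. Take scenarios that are constant in $x$. Then $\hat f=f$ and $(1-\gamma)f=c-\langle\theta,\phi\rangle$.

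Instances are indexed by $\zeta\in\{\pm1\}^{k\times J}$. Define
$$\vartheta_{ij}=\sum_{j'\le j}\zeta_{ij'}3^{-j'},\qquad v_{ij}(\theta)=4^{-j}\Big(\tfrac123^{-j}-\zeta_{ij}(\theta_i-\vartheta_{i,j-1})\Big),$$
with $\vartheta_{i0}=0$. The balls sharing $(i,w)$ form a *group*. Let $j(i,w)$ be the first position at which $w$ differs from row $i$ of $\zeta$, or $J$ if there is none. The ball of the group with $j=j(i,w)$ and $\eta=\zeta_{ij}$ is *active*. Every pair $(i,j)$ occurs among the active balls.

Set $c=-\psi\cdot(\frac14+v_{ij}(0))$ on active balls and $c=0$ elsewhere. Since $|v_{ij}(0)|\le1/6$, the cost is nonpositive and $\frac12$-Lipschitz, so Assumption 1 holds. Moreover,
$$(1-\gamma)f(\theta,x)=\begin{cases}-\psi(s)\big(\tfrac14+v_{ij}(\theta)\big)&\text{on an active ball},\\ \psi(s)\,\eta4^{-j}\theta_i&\text{on an inactive ball},\\ 0&\text{elsewhere}.\end{cases} \tag{EC.4}$$

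*Near-optimal weights determine $\zeta$.* At $\theta^\circ=(\vartheta_{1J},\dots,\vartheta_{kJ},0,\dots,0)$, we have $|\theta^\circ_i|\le1/2$ and $v_{ij}(\theta^\circ)\le0$ for all $i,j$. Hence $(1-\gamma)\mathcal D(\theta^\circ)\ge-h/4$. Any $\theta\in\mathbb R^B$ with $(1-\gamma)\mathcal D(\theta)\ge-h/4$ satisfies $1/6\le\zeta_{i1}\theta_i\le1$ for $i\le k$, by (EC.4) with $j=1$. The other coordinates do not affect $f$. Thus $\Theta$ contains an optimal ALP weight vector in its interior, and $(1-\gamma)F\ge-h/4$.

Since $\kappa\ge2^{20J}k$,
$$\rho=\kappa^{1/2+1/d}\ge2^{10J}k^{1/2+1/d}\ge16\cdot48^Jk^{1/2+1/d}\ge4\sqrt k\,12^J/h .$$
This gives $(1-\gamma)\alpha\le h12^{-J}/4$. If $\mathcal D(\theta)\ge F-\alpha$, evaluating (EC.4) at the centers of active balls yields $v_{ij}(\theta)\le12^{-J}/4<12^{-j}/2$. Therefore $\zeta_{ij}(\theta_i-\vartheta_{i,j-1})>0$ for all $i,j$. These inequalities determine $\zeta$ from $\theta$, recursively in $j$.

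*A simulator.* Draw $\zeta$ uniformly. We answer calls using a simulator that reveals each row of $\zeta$ from left to right and uses only revealed entries. Conditional on its history, the unrevealed entries remain independent and uniform.

Call a group $(i,w)$ *open* if row $i$ is incomplete and $w$ agrees with its revealed entries. On all other groups, $c$ is known. To *probe* an open group, reveal entries of its row until the group is no longer open. A probe reveals at most two entries in conditional expectation. An evaluation call needs at most one probe.

For a query $\theta$ and an incomplete row $i$ whose next position is $j$, define the known quantity
$$\bar v_i=4^{-j}\big(\tfrac123^{-j}+|\theta_i-\vartheta_{i,j-1}|\big).$$
We have $v_{ij}(\theta)\le\bar v_i$, with equality for at least one of the two values of $\zeta_{ij}$. For $j'>j$, the bound $|\vartheta_{i,j'-1}-\vartheta_{i,j-1}|\le\frac323^{-j}$ gives, for any values of the unrevealed entries,
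$$v_{ij'}(\theta)\le4^{-j-1}\Big(\big(\tfrac16+\tfrac32\big)3^{-j}+|\theta_i-\vartheta_{i,j-1}|\Big)\le\bar v_i. \tag{EC.5}$$
In particular, revealing entries never increases $\bar v_i$.

*Separation calls.* Let $f^+$ be the known function obtained from $f(\theta,\cdot)$ by setting $c=0$ on open groups. Then $f(\theta,\cdot)\le f^+$. By (EC.4) and (EC.5), wherever the two differ,
$$f(\theta,\cdot)\ge-\frac{h}{1-\gamma}\Big(\frac14+\max_i\bar v_i\Big).$$
If no group is open, or if $\min f^+$ is at most this threshold, return a minimizer of $f^+$. It also minimizes $f(\theta,\cdot)$. Otherwise, reveal the next entry of a row with largest $\bar v_i$ and repeat. With probability at least $1/2$, that entry makes $v_{ij}(\theta)=\bar v_i$. An active ball attaining the old threshold then becomes known, and the next test passes. A separation call thus reveals at most two entries in expectation.

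*Draw calls.* Let $\beta'=\beta/(1-\gamma)$. The action is uniform and independent of the state, whose density is proportional to $\pi=\exp(\beta'(\langle\theta,\phi\rangle-c))$. Since $c\le0$, we can write
$$\pi=\pi_0+\sum_{i,w}\pi_{iw},$$
where $\pi_0=\exp(\beta'\langle\theta,\phi\rangle)$ is known and $\pi_{iw}\ge0$ is supported on the active ball of group $(i,w)$. The mass of $\pi$ on that ball is $M(v_{i,j(i,w)}(\theta))$, where
$$M(v):=\int_{\|s\|\le h}\exp\big(\beta'(h-\|s\|)(\tfrac14+v)\big)\,ds$$
is nondecreasing. By (EC.5), $\int\pi_{iw}\le M(\bar v_i)$ for every open group.

Let $\pi_{\rm kn}$ be the sum of $\pi_0$ and the terms $\pi_{iw}$ of groups that are not open. Put
$$Z_{\rm op}=\sum_{(i,w)\text{ open}}M(\bar v_i),\qquad Z=Z_{\rm op}+\int\pi_{\rm kn}.$$
A *trial* selects one of the following alternatives:

- With probability $\int\pi_{\rm kn}/Z$, return a sample with density proportional to $\pi_{\rm kn}$.
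- For each open group $(i,w)$, with probability $M(\bar v_i)/Z$, probe that group. Then, with probability $\int\pi_{iw}/M(\bar v_i)$, return a sample with density proportional to $\pi_{iw}$. Here $\bar v_i$ is its value before the probe.

If nothing is returned, update all quantities and run another trial. Each failed trial reveals an entry, so the procedure ends. Conditional on $\zeta$ and the history, a trial returns a point with sub-probability density $\pi/Z$. The final answer therefore has exactly the required law.

Now condition only on the history before a trial. Consider an incomplete row $i$ with next position $j$. With probability at least $1/2$, we have $v_{ij}(\theta)=\bar v_i$. For either value of $\zeta_{ij}$, at least half of the row's open groups have $j(i,w)=j$. Summing the mass of $\pi$ over their active balls, and then over rows, gives
$$\mathbb E\Big[\int\pi\ \Big|\ \text{history}\Big]\ge Z_{\rm op}/4 .$$
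The conditional probability that a trial probes is $Z_{\rm op}/Z$. It is thus at most four times the conditional probability that the trial returns a sample. Exactly one trial per call returns a sample. Summing over trials, a call makes at most four probes and reveals at most eight entries in expectation.

*Conclusion.* After $T$ calls, Markov's inequality shows that all $kJ$ entries have been revealed with probability at most $8T/(kJ)$. If an entry remains unrevealed, the output determines $\zeta$ correctly with conditional probability at most $1/2$. The success probability averaged over $\zeta$ is therefore at most $\frac12+4T/(kJ)$. For this to be at least $2/3$, we need $T\ge kJ/24$. □
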